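\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\priv}{\theta^{\mathrm{priv}}}

\title{Tight Bounds for Unconstrained Private GLMs\\ without Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Steinke, Thakkar and Thakurta proved that differentially private gradient descent (DP-GD) has excess empirical risk $\widetilde O(\sqrt{\rank}/(\eps n))$ on unconstrained convex generalized linear models (GLMs), and that this rate is optimal. We give short, self-contained proofs of both statements at full strength.

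The main simplification is in the lower bound, whose published proofs use fingerprinting. We repeat each standard basis vector about $1/\eps$ times and flip the labels of one block. This argument needs no auxiliary lemma, improves the constants, and allows $\delta=O(\eps)$ in place of $\delta=O(\eps/n)$. The upper bound, with its exact constant, follows from expanding a single square.
\end{abstract}

\section{Introduction}

In differentially private empirical risk minimization (ERM) over a ball in $\R^p$, the optimal excess risk grows with $\sqrt p$, even for GLMs \citep{BST14}. \citet{JT14} found that this dependence can disappear when the model is unconstrained. The main result of \citet{SSTT21} identifies the rank of the feature matrix as the quantity that replaces $p$. It has two parts. Their Theorem~3.1 bounds the excess empirical risk of DP-GD on an $L$-Lipschitz convex GLM by
\begin{equation}\label{eq:target}
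\frac{L\|\theta^*\|_M\sqrt{1+2\,\rank(M)\log(1/\delta)}}{\eps n},
\end{equation}
where $\theta^*$ is a minimizer and $M$ projects onto the span of the features. Their Theorem~3.3 shows that every private algorithm has excess risk $\Omega(\min\{1,d/(\eps n)\})$ on some instance with $L=1$, rank at most $d$, and $\|\theta^*\|_2\le\sqrt d$.

Most of the work lies in the second part. Its proof draws a product distribution from a Beta prior and reduces population risk to mean estimation. It then applies the fingerprinting lemma of \citet{SU17}, bounds the resulting correlations with a lemma of \citet{FS17}, and transfers the conclusion to empirical risk by a generalization argument. \citet{ABGMU22} extend the bound to other values of $\|\theta^*\|_2$ and of the rank by adapting the same method. \citet{LLL21} also prove unconstrained lower bounds, but for losses that are not GLMs.

In this paper we reprove both parts from the definitions. We do not treat the further results of \citet{SSTT21} on population risk, non-convex losses and clipping.

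\subsection{Our Contributions}

\mypar{A lower bound without fingerprinting}
Fingerprinting is designed for problems in which one record influences many coordinates. Here it suffices for each record to influence one. A bit held by only about $1/\eps$ records cannot be learned privately, and missing it costs about $1/(\eps n)$ in empirical risk. Place $d$ such bits in orthogonal directions. The costs add up to $d/(\eps n)$, while the norm of the minimizer grows only to $\sqrt d$. Section~\ref{sec:lb} makes this precise. None of the steps listed above is needed, and privacy enters only through the total variation bound $\eps+\delta$.

The ingredients are old. Pairing the vertices of a hypercube is the method of \citet{A83}, and \citet{ASZ21} give a private version. Padding with null records appears in \citet{BST14}, and lower bounds under total variation privacy appear in \citet{BD14}. \citet{GGKMZ21} combine basis vectors, random labels and group privacy for constrained ERM under label privacy. \citet{ACCD22} use one block of identical records for a one-dimensional interpolation problem.

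The closest earlier argument is the \emph{squared-loss} lower bound of \citet{ABGMU22}. It also flips blocks of basis vectors, and up to relabeling our data sets are the noiseless case of theirs. That proof uses biased labels, tunes three parameters, and invokes lemmas of \citet{CH12} and \citet{S15}. For Lipschitz losses, the same paper returns to the method of \citet{SSTT21}. Our observation is that noiseless blocks already give the whole Lipschitz theorem. The optimal loss is then zero, so there is no excess-risk calculation, and the block length is the only parameter.

\mypar{The upper bound from one square}
In Section~\ref{sec:ub} we obtain \eqref{eq:target} without a potential function or a recursion. The gain here is smaller. The idea of working in the span of the features is due to \citet{SSTT21}, and our square is the classical regret calculation for gradient descent \citep{Z03} in closed form. A small change of comparison point also repairs an index shift in the original proof, so the stated constant holds for the stated algorithm.

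\section{Preliminaries}

\begin{defn}[Differential privacy \citep{DMNS06,DKMMN06}]
Call two data sets of size $n$ neighbors if one is obtained from the other by replacing a record. An algorithm $\calA$ is $(\eps,\delta)$-differentially private if
$\Pr[\calA(D)\in S]\le e^{\eps}\Pr[\calA(D')\in S]+\delta$
for all neighbors $D,D'$ and all events $S$.
\end{defn}

\mypar{Generalized linear models}
A data set $D$ consists of records $(x_1,y_1),\dots,(x_n,y_n)\in\R^p\times\R$. Its empirical risk is
\[
\calL(\theta;D)=\frac1n\sum_{i=1}^n\ell(\ip{\theta}{x_i};y_i),\qquad\theta\in\R^p .
\]
We assume that each summand is convex and $L$-Lipschitz in $\theta$ for the $\ell_2$-norm, where $L>0$. As in \citet{SSTT21}, we assume that the minimum is attained. We write $\theta^*$ for the minimizer of least norm.

Let $M$ be the orthogonal projector onto $\mathrm{span}\{x_1,\dots,x_n\}$, and put $\|v\|_M=\|Mv\|_2$. Then $\rank(M)=\rank(\sum_i x_ix_i^\top)$. The $i$-th summand is constant in directions orthogonal to $x_i$, so its subgradients are multiples of $x_i$.

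\mypar{Differentially private gradient descent}
Fix a measurable choice of subgradient for each summand, and let $g_t$ be the average of these $n$ subgradients at $\theta_t$. Thus $Mg_t=g_t$ and $\|g_t\|_2\le L$. DP-GD \citep{SCS13,BST14}, in the form analyzed by \citet{SSTT21}, computes
\[
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\eta(g_t+b_t),\qquad \priv=\frac1T\sum_{t=1}^T\theta_t,
\]
where the $b_t\sim\mathcal N(0,\sigma^2I_p)$ are independent.

\section{Matching Bounds on Excess Empirical Risk for Convex GLMs}

Theorems~\ref{thm:ub} and~\ref{thm:lb} below imply Theorems~3.1 and~3.3 of \citet{SSTT21}, respectively. Neither proof uses a cited result.

\subsection{Upper Bound via a Single Square}\label{sec:ub}

\begin{thm}\label{thm:ub}
Let $R\ge\|\theta^*\|_M$, $r\ge\rank(M)$ and $G=\sqrt{L^2+r\sigma^2}$. For every integer $T\ge1$, DP-GD with learning rate $\eta=TR/(G(T+1)^{3/2})$ satisfies
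\[
\E[\calL(\priv;D)]-\calL(\theta^*;D)\le\frac{RG}{\sqrt{T+1}}.
\]
In particular, if $\sigma^2=2L^2T\log(1/\delta)/(n\eps)^2$ and $T+1\ge n^2\eps^2$, the right-hand side is at most
\[
\frac{LR\sqrt{1+2r\log(1/\delta)}}{\eps n}.
\]
\end{thm}

Taking $R=\|\theta^*\|_M$, $r=\rank(M)$ and $T=n^2\eps^2$ (rounded up if necessary) gives \eqref{eq:target}.

\begin{proof}
Write $f=\calL(\cdot\,;D)$. If $R=0$, then $\priv=0=M\theta^*$ is optimal, so assume $R>0$. Put
\[
u=\frac{T}{T+1}\,\theta^*,\qquad v_t=M(g_t+b_t)=g_t+Mb_t\quad(0\le t\le T),
\]
where $v_T$ is used only in the analysis. Since $M\theta_t=-\eta\sum_{s<t}v_s$ and $Mv_t=v_t$,
\begin{equation}\label{eq:square}
0\le\Big\|Mu+\eta\sum_{t=0}^Tv_t\Big\|_2^2
=\|u\|_M^2+\eta^2\sum_{t=0}^T\|v_t\|_2^2-2\eta\sum_{t=0}^T\ip{v_t}{\theta_t-u}.
\end{equation}
The vector $Mb_t$ is centered and independent of $(\theta_t,g_t)$, and $\E\|Mb_t\|_2^2=\rank(M)\sigma^2$. Hence
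\[
\E\|v_t\|_2^2\le G^2,\qquad
\E\ip{v_t}{\theta_t-u}=\E\ip{g_t}{\theta_t-u}\ge\E f(\theta_t)-f(u).
\]
Convexity gives $Tf(\priv)\le\sum_{t=1}^Tf(\theta_t)$ and $(T+1)f(u)\le f(\theta_0)+Tf(\theta^*)$. Using these two inequalities and then the expectation of \eqref{eq:square},
\[
T\big(\E f(\priv)-f(\theta^*)\big)
\le\sum_{t=0}^T\big(\E f(\theta_t)-f(u)\big)
\le\frac{T^2R^2}{2\eta(T+1)^2}+\frac{\eta(T+1)G^2}{2}
=\frac{TRG}{\sqrt{T+1}}.\qedhere
\]
\end{proof}

The output of DP-GD omits $\theta_0$, which is why we compare with $u$ and not with $\theta^*$. \citet{SSTT21} sum their one-step inequality over $t=1,\dots,T$. This leaves the potential at $\theta_1$, whereas their bound uses its value at $\theta_0$. The discrepancy does not affect the rate, and the choice of $u$ removes it by cancelling $f(\theta_0)$. Comparison points that mix a minimizer with iterates are used by \citet{ZG23} to analyze the last iterate. \citet{LLH22} recover \eqref{eq:target} up to constants for a regularized algorithm, as a special case of a longer and more general analysis.

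\mypar{Note}
Theorem~\ref{thm:ub}, like the theorem it reproves, is a statement about utility. It holds for every $\sigma$, so any valid privacy calibration can be inserted. For example, when $R$ and $r$ are public, the sensitivity bound $2L/n$ and the results of \citet{BS16} show that DP-GD is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private with $\rho=2TL^2/(n\sigma)^2$. For $\eps\le\log(1/\delta)$, this certifies $(\eps,\delta)$-privacy once the constant $2$ in $\sigma^2$, and hence in the risk bound, is replaced by $16$.

\subsection{Lower Bound via Flipping One Block}\label{sec:lb}

We use the same loss as \citet{SSTT21}, namely $\ell(\ip{\theta}{x};y)=|\ip{\theta}{x}-y|$. When $\|x\|_2\le1$, all its subgradients in $\theta$ have norm at most $1$.

\begin{thm}\label{thm:lb}
Let $\calA:(\R^p\times\R)^n\to\R^p$ be $(\eps,\delta)$-differentially private, with $\tau=\eps+\delta\in(0,1/2]$. For every integer $1\le d\le p$, there is a data set $D$ with $\|x_i\|_2\le1$ and $y_i\in\{0,1\}$ for all $i$, with $\rank(M)\le d$ and $\|\theta^*\|_2\le\sqrt d$, such that
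\[
\E[\calL(\calA(D);D)]-\calL(\theta^*;D)
\ge\min\Big\{\frac14,\ \frac{d}{16\tau n}\Big\}
\ge\min\Big\{\frac14,\ \frac{\|\theta^*\|_2\sqrt{\rank(M)}}{16\tau n}\Big\}.
\]
\end{thm}

Theorem~3.3 of \citet{SSTT21} assumes $\eps\le c$ and $\delta\le c\eps/n$ for a universal constant $c$. With $c=1/3$, these conditions give $\tau\le4\eps/3<1/2$, so that theorem follows.

\begin{proof}
Let $k=\lfloor1/(2\tau)\rfloor$, so that $1/4\le k\tau\le1/2$, and let $N=\min\{n,dk\}$. For $z\in\{0,1\}^d$, define $D_z$ as follows. For $i\le N$, record $i$ is $(e_j,z_j)$, where $j=\lceil i/k\rceil$ and $e_j$ is the $j$-th standard basis vector. All other records are $(0,0)$. The rank is at most $d$. The model $(z,0,\dots,0)$ fits every record, so $\calL(\theta^*;D_z)=0$ and $\|\theta^*\|_2\le\sqrt d$.

If an output event has probability $q$, then after one record is replaced it has probability at least $e^{-\eps}(q-\delta)\ge q-\tau$. Replacing up to $k$ records therefore lowers its probability by at most $k\tau\le1/2$.

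Fix $j\le d$. Suppose that $z$ and $z'$ agree except that $z_j=0$ and $z'_j=1$. Then $D_z$ and $D_{z'}$ differ in at most $k$ records. So the coordinates $U=\calA(D_z)_j$ and $U'=\calA(D_{z'})_j$ satisfy $\Pr[U>s]\ge\Pr[U'>s]-1/2$ for every $s$, and
\[
\E|U|+\E|U'-1|\ge\int_0^1\big(\Pr[U>s]+\Pr[U'\le s]\big)\,ds\ge\frac12 .
\]
These pairs partition $\{0,1\}^d$. Hence $\E|\calA(D_z)_j-z_j|\ge1/4$ when $z$ is uniformly random. In other words, each of the first $N$ records has expected loss at least $1/4$. Some fixed $z$ therefore satisfies
\[
\E[\calL(\calA(D_z);D_z)]\ge\frac{N}{4n}\ge\min\Big\{\frac14,\ \frac{d}{16\tau n}\Big\}.\qedhere
\]
\end{proof}

All the data sets $D_z$ have the same features. The bound thus holds even if the features are public and a perfect fit is promised. For comparison, the explicit estimate in Appendix~B of \citet{SSTT21} is $\min\{1/20,\,d/(210\eps n)\}-2\delta$, under the conditions $\eps\le1/21$ and $\delta\le\eps/1000$.

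Rescaling the labels also gives the empirical-risk lower bound of \citet{ABGMU22}, in which the norm and the rank are prescribed separately.

\begin{cor}
Let $\calA$ and $\tau$ be as in Theorem~\ref{thm:lb}, with $\tau n\ge1$. Let $L,R>0$, let $1\le r\le p$ be an integer, and take the loss $L|\ip{\theta}{x}-y|$. There is a data set $D$ with $\|x_i\|_2\le1$, $\rank(M)\le r$ and $\|\theta^*\|_2\le R$ such that
\[
\E[\calL(\calA(D);D)]-\calL(\theta^*;D)\ge\frac{LR}{16}\min\Big\{\frac{\sqrt r}{\tau n},\ \frac1{\sqrt{\tau n}}\Big\}.
\]
\end{cor}

\begin{proof}
Put $d=\min\{r,\lceil\tau n\rceil\}\le2\tau n$ and $a=R/\sqrt d$. Apply Theorem~\ref{thm:lb} to the private algorithm that multiplies all labels by $a$, runs $\calA$, and divides the output by $a$. Let $D$ be the resulting data set with its labels multiplied by $a$. Its least-norm minimizer has norm at most $a\sqrt d=R$, and the excess risk of $\calA$ on it is at least $Lad/(16\tau n)=LR\sqrt d/(16\tau n)$. Finally, $d\ge\min\{r,\tau n\}$.
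\end{proof}

\end{document}
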